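# Counting Acceptances: A Short Proof for Strategic Classification with Unknown Manipulations

Claude

*Autonomous unpublished manuscript*

## Abstract

People who know a decision rule may change their features to satisfy it, and the learner may not know which changes are possible. The main theorem of Lechner, Urner and Ben-David (2023) says that if the candidate manipulation graphs are totally ordered, then one labeled sample and $O(\log(1/\epsilon))$ manipulated, unlabeled batches suffice for proper agnostic learning under the strategic loss. We prove this guarantee with one inequality and one loop invariant. Our learner never estimates the manipulation graph. It only counts how many members of each batch are accepted. The resulting sample bounds are smaller than the original ones, and the number of rounds is optimal up to an additive constant. We also show that the originally published algorithm can fail, and that its tacit assumption that certain maxima exist cannot simply be dropped.

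## 1. Introduction

Picture a lender that announces its approval rule once a year. It holds old records showing who repaid, and it will not know for years whether its new borrowers do. Meanwhile, applicants adjust their files to meet the announced rule in ways the lender cannot foresee. The lender could try to reconstruct these adjustments from the files it receives. It could also just note what fraction of applicants it approved.

Lechner, Urner and Ben-David (2023), henceforth LUB, formalized such repeated decisions as *strategic batch learning*. Their main result (their Theorem 3.11) concerns an unknown manipulation graph from a known, totally ordered class. Their argument takes the lender's first approach. It builds a list of candidate graphs, estimates the manipulated region from each batch, and prunes the list.

We show that the second approach is enough and is much easier to analyze. The fraction of accepted agents does not depend on where the manipulating agents move. Moreover, two comparable graphs that give a classifier similar acceptance rates also give it similar losses. Publishing a classifier therefore tests its loss, and bisection on the value of the optimal loss completes the proof.

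### 1.1. Related Work

Strategic classification was formalized by Hardt et al. (2016). We use manipulation graphs as in Zhang & Conitzer (2021) and the strategic loss of Lechner & Urner (2022), who also studied how this loss changes when the graph is inaccurate.

The closest work is LUB, and we know of no other proof of their batch-learning theorem. We keep two of their ideas: choosing the most robust hypothesis within a loss budget, and searching by bisection. A search over an unknown manipulation cost appears earlier in Ahmadi et al. (2021). Our contribution is the acceptance-rate test and the analysis it permits.

Unknown manipulations have also been studied with other kinds of feedback (Shao et al., 2023; Cohen et al., 2024), and classes of perturbation sets have been studied for adversarial robustness (Lechner, Pathak & Urner, 2023). Recently, Montasser (2026) and Hanneke & Shaeiri (2026) replaced the compression argument of Montasser et al. (2019) for improper robust learning by bagging. We borrow that technique in Section 4. The main theorem does not use it.

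### 1.2. Overview on our results

Theorem 3.5 gives the guarantee of LUB's Theorem 3.11, with a proper learner, arbitrary distributions, and arbitrary feasible responses by the agents. Its proof uses only the VC uniform convergence theorem and Hoeffding's inequality. It has no counterpart to the following parts of the original proof:

- the graph estimation procedure and its analysis (LUB's Algorithm 2, Lemma 3.6 and Observation 3.7);
- uniform convergence over pairs of graphs and hypotheses (their Claim B.2);
- the arguments that the candidate list contains a good graph and that pruning retains one.

Our statement differs from the printed one in two ways, both explained in Appendix A. First, LUB state the guarantee for their Algorithm 3. As printed, that algorithm fails on a three-point domain (Example A.4), so a correct proof has to change the learner. Second, their algorithm takes maxima over sets of graphs and presumes that they exist. We assume explicitly a consequence of this presumption (Definition 2.4 and Observation A.1). For graphs ordered by inclusion, our assumption is necessary for any proper learner to exist (Proposition A.3).

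Section 4 recovers LUB's second result, on improper learning, by combining a compactness argument with known bagging techniques. Proofs of the results in Sections 3 and 4 are in Appendix B. The proof of the main theorem, in Appendix B.1.2, does not depend on Appendix A.

## 2. Setup

**Basic learning theoretic notions.** Let $P$ be a distribution over $\mathcal X\times\{0,1\}$ and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a nonempty hypothesis class. We identify a sample $S$ with its empirical distribution. As in LUB, learners are deterministic and the usual measurability conditions are taken for granted. We use two standard facts, valid for $\eta,\delta\in(0,1)$.

- *Uniform convergence* (Shalev-Shwartz & Ben-David, 2014, Theorem 6.8). There is a universal constant $C$ with the following property. For a family of events of VC dimension at most $d$ and an i.i.d. sample of size at least $C(d+\log(2/\delta))/\eta^2$, with probability at least $1-\delta$ every event in the family has empirical frequency within $\eta$ of its probability.
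- *Hoeffding's inequality.* For a single event, sample size $\log(2/\delta)/(2\eta^2)$ suffices.

**Strategic classification.** A manipulation graph $g$ is a directed graph on $\mathcal X$, and $B_g(x)$ is the set of out-neighbors of $x$. The true graph $g^\to$ is an unknown member of a known class $\mathcal G$. Under $g$, the points that move in response to a classifier $h$ form the set
$$M(g,h)=\{x: h(x)=0 \text{ and } h(x')=1\text{ for some }x'\in B_g(x)\}.$$

**Definition 2.1** (Strategic loss). A classifier $h$ has loss $1$ on $(x,y)$ if $h(x)\ne y$ or $x\in M(g,h)$, and loss $0$ otherwise. A point of $M(g,h)$ is correctly classified exactly when $y=0$, so the expected loss under a distribution $Q$ is
$$L_Q^g(h)=Q[h(x)\neq y]+Q[x\in M(g,h),\ y=0].$$
We write $\mathrm{opt}_Q(g)=\inf_{h\in\mathcal H}L^g_Q(h)$. For a sample, the infimum is attained, since only finitely many values occur.

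**Definition 2.2** (Strategic batch learning). In round $0$, the learner receives $S\sim P^m$ and publishes a classifier. In each round $t=1,\dots,T$, a fresh batch of $n$ unlabeled points is drawn from $P$. If $h$ is the most recently published classifier, each point $x\in M(g^\to,h)$ of the batch moves to an arbitrary $x'\in B_{g^\to}(x)$ with $h(x')=1$, and the other points stay. The learner sees the resulting batch and publishes again.

The learner is *$(\epsilon,\delta)$-successful* if, for every $P$, every $g^\to\in\mathcal G$ and every choice of moves, its last classifier $\hat h$ satisfies
$$L_P^{g^\to}(\hat h)\le \mathrm{opt}_P(g^\to)+\epsilon$$
with probability at least $1-\delta$. It is *proper* if everything it publishes lies in $\mathcal H$. The *realizable case* is the restriction to $\mathrm{opt}_P(g^\to)=0$.

**Definition 2.3** (Total order). Write $g\preceq g'$ if $M(g,h)\subseteq M(g',h)$ for all $h\in\mathcal H$. The class $\mathcal G$ is *totally ordered with respect to $\mathcal H$* if any two of its members are comparable.

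**Definition 2.4** (Maximally robust hypotheses). Given a sample $S$, call $g\in\mathcal G$ *$v$-feasible* if $\mathrm{opt}_S(g)\le v$. A hypothesis $h_v\in\mathcal H$ is *maximally robust at level $v$* if
$$L_S^g(h_v)\le v\quad\text{for every $v$-feasible } g.$$
If no graph is $v$-feasible, every hypothesis qualifies. We say that $(\mathcal H,\mathcal G)$ *has maximally robust hypotheses* if one exists for every $S$ and $v$.

For example, an empirical loss minimizer for the greatest $v$-feasible graph is maximally robust. Maximally robust hypotheses exist whenever $\mathcal G$ is totally ordered and either $\mathcal G$ is finite or $\mathcal H$ is closed in $\{0,1\}^{\mathcal X}$ (Appendix A).

## 3. Proper Batch Learning

### 3.1. Class of Thresholds

Let $\mathcal H_{\mathrm{thres}}$ consist of the classifiers $\mathbf 1[x>\theta]$ and $\mathbf 1[x\ge\theta]$ on $\mathbb R$, for $\theta\in[-\infty,\infty]$. Let $\mathcal G_{\mathrm{f.r.}}$ consist of the graphs $g_r$, $r\ge0$, in which $x$ can move to any $x'\le x+r$.

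**Theorem 3.1.** *The pair $(\mathcal H_{\mathrm{thres}},\mathcal G_{\mathrm{f.r.}})$ has a proper $(\epsilon,\delta)$-successful learner that uses $T=\lceil\log_2(7/\epsilon)\rceil$ rounds and samples of size $O(\log(T/\delta)/\epsilon^2)$.*

The idea is easy to see here. When we publish a threshold, the agents who move form an interval immediately to its left. The rise in the acceptance rate reveals the mass of this interval. The labeled sample then tells us how much of that mass is negative, which gives the strategic loss. The radius itself may remain undetermined.

Now guess a value $v$ for the optimal loss and publish $h_v$. If its loss is about $v$ or less, we have a classifier that achieves the guess. Otherwise, by maximal robustness, no classifier achieves it. Either outcome halves the range of guesses.

### 3.2. General VC-Classes

The only property of the intervals used above is that they are nested.

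**Definition 3.2.** The *acceptance rate* of $h$ under a graph $g$ and a distribution $Q$ is
$$A_Q^g(h)=Q[h(x)=1]+Q[x\in M(g,h)].$$

**Lemma 3.3.** *If $g$ and $g'$ are comparable, then for every $h\in\mathcal H$ and every $Q$,*
$$|L_Q^g(h)-L_Q^{g'}(h)|\le|A_Q^g(h)-A_Q^{g'}(h)|.$$

Thus any graph in $\mathcal G$ that explains the observed acceptance rate can stand in for $g^\to$ when we evaluate the published classifier. This is the test in Algorithm 1.

> **Algorithm 1: Bisection by counting acceptances**
>
> 1. Set $T=\lceil\log_2(7/\epsilon)\rceil$ and $\eta=2^{-T}$.
> 2. Receive $S$. Set $a\leftarrow\min_{h\in\mathcal H}S[h(x)\ne y]$ and $b\leftarrow a+1$.
> 3. Repeat $T$ times:
>    - Set $v\leftarrow(a+b)/2$ and publish $h_v$.
>    - Let $\alpha$ be the fraction of the next batch that $h_v$ labels $1$.
>    - If some $g\in\mathcal G$ has $L_S^g(h_v)\le v$ and $|A_S^g(h_v)-\alpha|\le2\eta$, set $b\leftarrow v$. Otherwise set $a\leftarrow v$.
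> 4. Publish $h_b$.

Define
$$d_0=\sup_{g\in\mathcal G}\mathrm{VC}\{M(g,h):h\in\mathcal H\},\qquad d_1=\mathrm{VC}\{M(g,h):g\in\mathcal G,\ h\in\mathcal H\},\qquad d_2=\mathrm{VC}(\mathcal H).$$
LUB assume that $d_1$ and $d_2$ are finite. Since Lemma 3.3 applies to the sample itself, we need uniform convergence only for the true graph. We can therefore use $d_0\le d_1$.

**Observation 3.4.** *Suppose that $d_0,d_2<\infty$ and that $(\mathcal H,\mathcal G)$ has maximally robust hypotheses. In the realizable case, publishing $h_0$ is $(\epsilon,\delta)$-successful with $m=O((d_0+d_2+\log(2/\delta))/\epsilon^2)$ and no unlabeled batches.*

**Theorem 3.5** (Main theorem). *Suppose that $d_0,d_2<\infty$, that $\mathcal G$ is totally ordered with respect to $\mathcal H$, and that $(\mathcal H,\mathcal G)$ has maximally robust hypotheses. For all $\epsilon,\delta\in(0,1)$, Algorithm 1 is proper and $(\epsilon,\delta)$-successful with*
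$$T=\Big\lceil\log_2\frac7\epsilon\Big\rceil,\qquad m=O\Big(\frac{d_0+d_2+\log(2/\delta)}{\epsilon^2}\Big),\qquad n=O\Big(\frac{\log(T/\delta)}{\epsilon^2}\Big).$$

For comparison, LUB's Theorem 3.11 asserts $O(\log(1/\epsilon))$ rounds with samples of size
$$O\Big(\frac{(d_1+d_2)\log(d_1+d_2)+\log\frac1{\delta\epsilon}}{\epsilon^2}\Big).$$
Both $m$ and $n$ are within this bound, and $n$ does not depend on any dimension.

The bisection cannot be replaced by a substantially shorter search.

**Observation 3.6.** *There is a pair $(\mathcal H,\mathcal G)$ satisfying the assumptions of Theorem 3.5, with $d_1=d_2=1$, such that for $\epsilon\le1/3$ every proper $(\epsilon,1/2)$-successful learner needs $T\ge\log_2(1/\epsilon)-4$, whatever its sample sizes.*

## 4. Improper Learning

LUB's Theorem 4.2 says that in the realizable case, an improper learner needs only the labeled sample, finite $\mathrm{VC}(\mathcal H)$, and the total order. Their proof uses ultrafilters, boosting and sample compression.

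By compactness (Lemma A.2), each sample has a classifier in the closure $\overline{\mathcal H}$ whose empirical loss is zero under every $0$-feasible graph. Fix such a choice for each multiset of examples. For $I\subseteq[m]$, let $f_I$ be the choice for the subsample indexed by $I$, with $f_\emptyset$ a fixed member of $\mathcal H$. Let $\hat f$ be the majority vote of all $2^m$ classifiers $f_I$, with ties going to $1$. This vote is the *binomial bagging* rule of Hanneke & Shaeiri (2026), and we follow their analysis.

**Theorem 4.1.** *Let $\mathrm{VC}(\mathcal H)\le d$ with $d\geq1$, and let $\mathcal G$ be totally ordered with respect to $\mathcal H$. In the realizable case,*
$$\mathbb E\,L_P^{g^\to}(\hat f)\le \frac{25d}{m+1}.$$
*In particular, $m\ge25d/(\epsilon\delta)$ examples give loss at most $\epsilon$ with probability at least $1-\delta$.*

This result does not assume that maximally robust hypotheses exist in $\mathcal H$.

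## 5. Ethics discussion

Algorithm 1 needs only one aggregate count per round, so it does not have to retain the files of later applicants. Its guarantee, however, covers only the last classifier. The intermediate classifiers are applied to real people and may have large loss. A small average loss also does not ensure that errors and incentives to manipulate are spread fairly across groups.

## A. Note on maximally robust hypotheses and the original algorithm

Throughout this section, $\mathcal G$ is totally ordered with respect to $\mathcal H$.

With step size $\eta$, LUB's Algorithm 3 considers the levels $v=\min_hS[h(x)\ne y]+i\eta$ for $0\le i\le1/\eta$. At each level, its candidate is the greatest graph with $\mathrm{opt}_S(g)=v$. Since some levels may not be attained, one may also read this equality as "$\le$". Algorithm 1 uses only these levels. Under either reading, their candidates supply the hypotheses we need.

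**Observation A.1.** *Suppose that $\{g:\mathrm{opt}_S(g)\le v\}$ or $\{g:\mathrm{opt}_S(g)=v\}$ has a greatest element $g_v$. Then every minimizer $h$ of $L_S^{g_v}$ over $\mathcal H$ is maximally robust at level $v$.*

*Proof.* Let $g$ be $v$-feasible. In the first case, $g\preceq g_v$ by definition. In the second case, $g_v\preceq g$ forces $\mathrm{opt}_S(g)=v$, so again $g\preceq g_v$. Hence $L_S^g(h)\le L_S^{g_v}(h)\le v$. ∎

The next lemma is a topological form of LUB's ultrafilter construction. Closures are taken in the product topology of $\{0,1\}^{\mathcal X}$. Thus $f\in\overline K$ exactly when, on every finite set, $f$ agrees with some member of $K$.

**Lemma A.2.** *For every $S$ and $v$, some $f\in\overline{\mathcal H}$ satisfies $L_S^g(f)\le v$ for all $v$-feasible $g$. In particular, if $\mathcal H$ is closed, maximally robust hypotheses exist.*

*Proof.* For $v$-feasible $g$, the sets $K_g=\{h\in\mathcal H:L_S^g(h)\le v\}$ are nonempty and nested. By Tychonoff's theorem, $\overline{\mathcal H}$ is compact, so it has a point $f$ lying in every $\overline{K_g}$. Fix such a $g$. Each loss that $f$ incurs on $S$ is certified by the values of $f$ at one or two points. Some $h\in K_g$ agrees with $f$ on all these points, so $L_S^g(f)\le L_S^g(h)\le v$. ∎

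**Proposition A.3.** *Let $\mathcal G$ be totally ordered by inclusion of edge sets. Suppose that for all $\epsilon,\delta$ there is a proper $(\epsilon,\delta)$-successful learner with finite sample sizes and finitely many rounds. Then $(\mathcal H,\mathcal G)$ has maximally robust hypotheses.*

*Proof.* Suppose none exists for some $S$ and $v$. Take $P=S$, $\epsilon=1/(2|S|)$ and $\delta=1/2$.

For each $h\in\mathcal H$, choose a $v$-feasible graph $g_h$ for which $M(g_h,h)$ contains as many points of $S$ as possible. By nestedness, $g_h$ also maximizes $L_S^g(h)$ among $v$-feasible graphs, so $L_S^{g_h}(h)>v$. Fix a response of the points of $S$ to $h$ that is legal under $g_h$. It remains legal under every $v$-feasible $g\supseteq g_h$, because the same points move and their edges are still present.

Run the learner against these responses. Since $P$ has finite support, there are finitely many possible runs, and together they publish a finite set $F\subseteq\mathcal H$. Let $g^\to$ be the largest of the graphs $g_h$, $h\in F$. Every run is legal under $g^\to$, and its output has loss greater than $v\ge\mathrm{opt}_P(g^\to)$. Losses are multiples of $1/|S|$, so the excess loss is always greater than $\epsilon$, a contradiction. ∎

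For instance, take thresholds with only finite $\theta$, the class $\mathcal G_{\mathrm{f.r.}}$, and $S=\{(0,0)\}$. Every $g_r$ is $0$-feasible, but no finite threshold has zero loss for all $r$. So the proper learning guarantee is false if the existence assumption is simply omitted, even with $d_1\le2$ and $d_2=1$.

**Example A.4** (The printed algorithm can fail). Let $\mathcal X=\{p,q,z\}$. Give $(p,0)$, $(q,0)$ and $(z,1)$ probabilities $1/2$, $1/4$ and $1/4$. Let $\mathcal H=\{\mathbf 1_{\{z\}},\mathbf 0\}$, and let $\mathcal G$ consist of
$$g_\emptyset=\emptyset,\qquad g_p=\{p\to z\},\qquad g_{pq}=\{p\to z,\ q\to z\},$$
with $g^\to=g_p$. As the sample sizes grow, with probability tending to $1$, the sample $S$ contains $z$, it contains $p$ more often than $z$, and the first batch contains $q$. Then
$$0=\mathrm{opt}_S(g_\emptyset)<\mathrm{opt}_S(g_p)=\mathrm{opt}_S(g_{pq}).$$
So under either reading, $g_p$ is not a candidate in LUB's Algorithm 3.

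That algorithm first publishes $\mathbf 1_{\{z\}}$, the minimizer for $g_\emptyset$. It then discards every candidate under which some point of the observed batch could still move. The point $q$ has stayed in place, so $g_{pq}$ is discarded and only $g_\emptyset$ survives. The final output is $\mathbf 1_{\{z\}}$, with loss $1/2$, whereas $\mathbf 0$ has loss $1/4$.

The gap in the original proof is that its estimation lemma protects the true graph from elimination, but the true graph need not be on the candidate list.

## B. Proofs

### B.1. Proper Batch Learning

#### B.1.1. Class of Thresholds

*Proof of Theorem 3.1.* The sets $M(g_r,h)$ are intervals that grow with $r$. So the graph class is totally ordered, $d_0\le2$ and $d_2=1$. The class $\mathcal H_{\mathrm{thres}}$ consists of all nondecreasing functions $\mathbb R\to\{0,1\}$ and is therefore closed. Apply Lemma A.2 and Theorem 3.5. ∎

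#### B.1.2. General VC-Classes

*Proof of Lemma 3.3.* Say $g\preceq g'$, and let $D=M(g',h)\setminus M(g,h)$. The left side is $Q[x\in D,\ y=0]$ and the right side is $Q[x\in D]$. ∎

*Proof of Theorem 3.5.* The algorithm publishes only members of $\mathcal H$ and uses $T$ batches. Note that $\epsilon/14<\eta\le\epsilon/7$.

**Sampling.** Each of $L^{g^\to}_Q(h)$ and $A^{g^\to}_Q(h)$ is the sum of the probabilities of two events. As $h$ varies, each of these four events ranges over a family of VC dimension at most $\max(d_0,d_2)$. Apply uniform convergence to each family with accuracy $\eta/2$ and failure probability $\delta/8$. For the stated $m$, with probability at least $1-\delta/2$, all $h\in\mathcal H$ satisfy
$$|L_S^{g^\to}(h)-L_P^{g^\to}(h)|\le\eta\quad\text{and}\quad|A_S^{g^\to}(h)-A_P^{g^\to}(h)|\le\eta.\tag{1}$$

Wherever it moves, an agent starting at $x$ ends up accepted exactly when $h_v(x)=1$ or $x\in M(g^\to,h_v)$. So, conditionally on the past, $\alpha$ is the average of $n$ independent Bernoulli variables with mean $A_P^{g^\to}(h_v)$. Take $n=\lceil\log(4T/\delta)/(2\eta^2)\rceil$. By Hoeffding's inequality and a union bound, $\alpha$ is within $\eta$ of this mean in all $T$ rounds, with probability at least $1-\delta/2$. Thus, with probability at least $1-\delta$, (1) holds and every round satisfies
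$$|A_S^{g^\to}(h_v)-\alpha|\le2\eta.\tag{2}$$
We work on this event from now on.

**Invariant.** Throughout the loop,
$$a\le\mathrm{opt}_S(g^\to)\quad\text{and}\quad L_S^{g^\to}(h_b)\le b+4\eta.$$
This holds initially, since the strategic loss is at least the classification error and $b\ge1$. Each round preserves it:

- If some $g$ passes the test, then Lemma 3.3 and (2) give
$$L_S^{g^\to}(h_v)\le L_S^g(h_v)+|A_S^{g^\to}(h_v)-A_S^g(h_v)|\le v+4\eta.$$
So we may set $b\leftarrow v$.
- If no graph passes, then $g^\to$ does not pass. By (2), this means $L_S^{g^\to}(h_v)>v$. Since $h_v$ is maximally robust, $g^\to$ is not $v$-feasible. That is, $v<\mathrm{opt}_S(g^\to)$, so we may set $a\leftarrow v$.

After $T$ rounds, $b=a+\eta$. The invariant and (1) now give
$$L_P^{g^\to}(h_b)\le b+5\eta\le\mathrm{opt}_S(g^\to)+6\eta\le\mathrm{opt}_P(g^\to)+7\eta\le\mathrm{opt}_P(g^\to)+\epsilon.\qquad∎$$

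*Proof of Observation 3.4.* For every $h\in\mathcal H$, a union bound gives $\Pr[\mathrm{opt}_S(g^\to)>0]\le mL_P^{g^\to}(h)$. Taking the infimum over $h$ shows that $g^\to$ is almost surely $0$-feasible. Hence $L_S^{g^\to}(h_0)=0$, and (1) with $\eta=\epsilon$ completes the proof. ∎

*Proof of Observation 3.6.* Let $\mathcal X=\{0,1,2,\dots\}$ and $\mathcal H=\{\mathbf 1[x\ge k]:k=1,2,\dots,\infty\}$. For integers $r\ge0$, let $g_r$ have exactly the edges $0\to j$ with $1\le j\le r$. The graphs are nested, $\mathcal H$ is closed, and $d_1=d_2=1$.

Put $N=\lfloor1/(3\epsilon)\rfloor$. Let $P$ give mass $1/2$ to $(0,0)$ and mass $1/(2N)$ to each of $(1,1),\dots,(N,1)$. Suppose $g^\to=g_r$ with $0\le r<N$. Threshold $k$ has loss at least $1/2$ if $k\le r$, and loss $\min(k-1,N)/(2N)$ otherwise. As $\epsilon<1/(2N)$, the only successful output is $k=r+1$.

Let agents at $0$ move to the published threshold $k$ whenever they can. Fix all the unmanipulated samples, whose distribution does not depend on $r$. Given the past, each observed batch takes one of at most two values as $r$ varies. So the learner has at most $2^T$ outputs and succeeds for at most $2^T$ values of $r$. Averaging over the samples gives $2^T\ge N/2\ge1/(12\epsilon)$. ∎

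### B.2. Improper Learning

*Proof of Theorem 4.1.* This is the leave-one-out count of Hanneke & Shaeiri (2026), with Jensen's inequality in place of their pigeonhole step.

Draw $m+1$ examples $(x_i,y_i)$ and define $f_I$ for all $I\subseteq[m+1]$. Set $U_i=\{x_i\}$ if $y_i=1$, and $U_i=\{x_i\}\cup B_{g^\to}(x_i)$ if $y_i=0$. A classifier has zero strategic loss on example $i$ exactly when it equals $y_i$ throughout $U_i$. As in the proof of Observation 3.4, $g^\to$ is almost surely $0$-feasible for every nonempty subsample. Hence $f_I\equiv y_i$ on $U_i$ whenever $i\in I$.

Let $K$ be the set of indices $i$ such that the vote trained without example $i$ has loss $1$ on it, and let $k=|K|$. For each $i\in K$, pick $z_i\in U_i$ such that $f_I(z_i)\ne y_i$ for at least half of the sets $I$ not containing $i$. Define
$$E(I)=\{i\in K:f_I(z_i)\ne y_i\}.$$

Fix the examples and choose $I\subseteq[m+1]$ uniformly. Then $\mathbb E_I|E(I)|\ge k/4$. Since $E(I)\cap I=\emptyset$, each fixed set $E$ satisfies $\Pr_I[E(I)=E]\le2^{-|E|}$. The classes $\overline{\mathcal H}$ and $\mathcal H$ have the same restrictions to finite sets. So if $k\ge d$, Sauer's lemma bounds the number of values of $E(I)$ by $(ek/d)^d$, and Jensen's inequality gives
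$$2^{k/4}\le\mathbb E_I\,2^{|E(I)|}\le(ek/d)^d.$$
Since $2^{t/4}>et$ for all $t\ge25$, we conclude that $k\le25d$.

By exchangeability of the examples, $\mathbb E\,L_P^{g^\to}(\hat f)=\mathbb E[k]/(m+1)\le25d/(m+1)$. Markov's inequality gives the last claim. ∎
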